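\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\KL}{D_{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tot}[1]{\langle #1\rangle}

\title{The Largest Attribute Correlation That a Sparse Graph Model\\ Can Carry Without Losing Its Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generators of attributed graphs start from a structural model and bias its edges so that neighbors have correlated attributes. We ask how large this correlation can be if the graph is still to fit the structural model. For a sparse model with edge-probability matrix $P$ and a fair binary attribute, we show that the answer is the value $\phi^*(P)$ of an explicit convex program. A simple generator attains every smaller correlation. Every larger one is exposed by a goodness-of-fit test, however the edge probabilities depend on the attributes or on other latent variables, provided the edges are conditionally independent and the generator does not memorize the graph. For Chung--Lu graphs whose expected degrees $w$ are not too small, $\phi^*=(\E w^{2/3}/\E w)^{3/2}$. This is positive for power laws of infinite variance, where the Kesten--Stigum threshold for uniform homophily is zero.
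\end{abstract}

\section{Introduction}

\emph{Attributed graphs} record both the links of a network and the traits of its nodes. A common way to generate them is to fit a structural model, draw the attributes, and then favor some candidate edges over others according to the attributes \cite{pfeiffer}. The result is meant to keep the fitted structure and to reproduce the correlation of the attributes across edges.

Robles-Granda, Tsai and Koyejo \cite{rtk} measure that correlation by the mean square contingency coefficient $\phi$. They ask which values of $\phi$ can be represented over a given matrix $P$ of edge probabilities. The obstruction they study is one of counting: there must be enough pairs with equal labels to hold the edges. In a sparse model this is a weak constraint. A random graph made of two disconnected halves can have $\phi=1$ and all the right edge marginals, although it is plainly not a sample from $P$.

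We ask instead for the largest $\phi$ at which the graph itself still fits $P$. Suppose first that every pair of nodes receives the same relative bias. The generator is then a block model, and the relevant value is the Kesten--Stigum threshold. It equals $1/\sqrt d$ for Erd\H{o}s--R\'enyi graphs of mean degree $d\ge1$ \cite{mns1}, and $(\E w/\E w^2)^{1/2}$ for expected degrees $w$ \cite{glm1,glm2}. The latter is zero for scale-free graphs of infinite variance. But a generator may bias different pairs by different amounts. It may also let each edge depend on all the attributes and on further latent variables, so as to mask one deviation with another. We find the optimum over all these choices.

\subsection{Problem Description}

Let $V=\{1,\dots,n\}$. An \emph{edge-probability matrix} $R$ is symmetric, with zero diagonal and entries in $[0,1]$. Under the law $\GG(R)$, each pair $ij$ is an edge independently with probability $R_{ij}$. We write $A$ for the adjacency matrix of a graph $G$. For matrices, $\tot M=\sum_{i,j}M_{ij}$ is the sum over ordered pairs, $\circ$ is the entrywise product, and $\|M\|$ and $\|M\|_F$ are the operator and Frobenius norms. The all-ones matrix is $J$.

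The \emph{structural model} is $\mu=\GG(P)$ for a given sequence $P=P^{(n)}$. Fix $p\in(0,1)$. All limits are as $n\to\infty$ unless stated otherwise. We call $P$ \emph{spread} if
\[
\lim_{L\to\infty}\limsup_n\frac1n\sum_{i,j}P_{ij}\one\{P_{ij}>L/n\}=0 .
\]
Sparse Erd\H{o}s--R\'enyi graphs, sparse block models with fixed parameters, and the Chung--Lu graphs of Section~\ref{sec:eval} are spread.

\begin{definition}[Generator]
A generator consists of a random variable $Z$ with finitely many values, an attribute vector $X=X(Z)$ with i.i.d.\ Bernoulli$(p)$ entries, and an edge-probability matrix $R(Z)$. Given $Z$, the graph $G$ has law $\GG(R(Z))$. We denote the marginal law of $G$ by $\nu$. The generator is \emph{non-memorizing} if at least one of the following holds.
\begin{itemize}
\item[(i)] \emph{Vanishing overlap:} $\|R(Z)\|_F^2/n\to0$ in probability.
\item[(ii)] \emph{Short code:} $P$ is spread and $Z$ takes $e^{o(n\log n)}$ values.
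\end{itemize}
\end{definition}

Condition (i) uses the overlap of Chanpuriya et al.\ \cite{cmst}: two graphs drawn with the same $Z$ share $o(n)$ edges. Condition (ii) covers every edge-independent generator driven by $o(\log n)$ binary attributes per node, with no restriction on the map $Z\mapsto R(Z)$.

\begin{definition}[Representation with fit]
A sequence $\rho_n$ is \emph{representable over $P$} if some non-memorizing generator has $\phi(G,X)-\rho_n\to0$ in probability and $\KL(\nu\|\mu)=o(n)$.
\end{definition}

\begin{problem}\label{prob}
Given $P$, determine the representable correlations.
\end{problem}

We make three contributions. (a) We solve Problem~\ref{prob} for $p=1/2$: the range is $[-\phi^*(P),\phi^*(P)]$, with $\phi^*$ given by \eqref{eq:primal} below. (b) We prove the upper bound for every $p$, with a test that reaches the Kesten--Stigum threshold against alternatives of arbitrary rank. (c) We compute $\phi^*$ for models with equal expected degrees and for Chung--Lu graphs.

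\section{Preliminaries}

Let $d_i=\sum_jP_{ij}$. The following assumptions hold throughout.

\medskip\noindent\textbf{Assumption 1} \emph{(Sparsity)} We have $\liminf\tot P/n>0$ and $\lim_{D\to\infty}\limsup_n\frac1n\sum_id_i\one\{d_i>D\}=0$.

\medskip\noindent\textbf{Assumption 2} \emph{(Vanishing overlap of the model)} We have $\theta_n:=\|P\|_F/\sqrt n\to0$.

\medskip
By Assumption 1, $\tot P\le C_0n$ for large $n$ and a constant $C_0\ge1$, and any $o(n)$ nodes have total expected degree $o(n)$. The entries of $P$ above $\theta_n$ sum to at most $\theta_nn$, which is $o(n)$ by Assumption 2.

\medskip\noindent\textbf{Observation 1} \emph{($\phi$ is a quadratic form)} The coefficient $\phi(G,X)$ is the correlation of the attributes at the two ends of a uniformly chosen oriented edge. With $x_i=(X_i-p)/\sqrt{p(1-p)}$,
\begin{equation}\label{eq:phi}
\phi=\frac{m_{11}-m_1^2}{m_2-m_1^2},\qquad m_{11}=\frac{x^\top Ax}{\tot A},\qquad m_k=\frac{\sum_{i,j}A_{ij}x_i^k}{\tot A}.
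\end{equation}
We put $\phi=0$ when this is undefined. Given $R$ and $x$ with $\tot R=O(n)$, each sum in \eqref{eq:phi} has variance $O(n)$.

\medskip\noindent\textbf{Observation 2} \emph{(Tests bound the divergence)} A \emph{test} is a sequence of randomized rules that see only $G$ and accept or reject it. Call it \emph{exponential} if, for some $c>0$ and all large $n$, it rejects with probability at most $e^{-cn}$ under $\mu$. If it rejects with probability $\pi_n$ under $\nu$, data processing gives
\[
\KL(\nu\|\mu)\ge\pi_ncn-\log2,\qquad d_{TV}(\nu,\mu)\ge\pi_n-e^{-cn}.
\]

\noindent\textbf{Observation 3} \emph{(Nonnegative matrices)} Let $K$ be symmetric with nonnegative entries. If $Kv\le v$ for a positive vector $v$, then $\|K\|\le1$. Decreasing entries of $K$ towards zero does not increase $\|K\|$.

\section{Main Results -- The Representable Range}

We first define the threshold and give its dual form. Theorem~\ref{thm:lower} then shows that it is attained, and Theorem~\ref{thm:upper} that it cannot be exceeded.

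\begin{definition}[Maximum correlation]
Let $\phi^*(P)=\Lambda(P)/\tot P$, where
\begin{equation}\label{eq:primal}
\Lambda(P)=\max\bigl\{\tot{P\circ s}:\ s=s^\top\in[0,1]^{n\times n},\ \|P\circ s\circ s\|\le1\bigr\}.
\end{equation}
\end{definition}

Here $s_{ij}$ is the relative bias given to the pair $ij$. The feasible set is convex, since the norm is the maximum of $\sum P_{ij}s_{ij}^2v_iv_j$ over nonnegative unit vectors $v$.

\begin{lemma}[Duality]\label{lem:dual}
Let $h(t)=1-t$ for $t\le1/2$ and $h(t)=1/(4t)$ for $t\ge1/2$. For every edge-probability matrix $P$,
\[
\Lambda(P)=\inf_{v>0}\Psi(v),\qquad\Psi(v)=\|v\|^2+\sum_{i,j}P_{ij}h(v_iv_j).
\]
If $D\ge\max(1,\max_id_i)$, there is $v\in[1/D,D]^n$ such that $s_{ij}=\min\{1,1/(2v_iv_j)\}$ satisfies
\begin{equation}\label{eq:cert}
\sum_jP_{ij}s_{ij}^2v_j\le v_i\quad\text{for all }i,\qquad\|v\|^2\le\sum_{i,j}P_{ij}s_{ij}^2v_iv_j+\frac n{D^2}.
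\end{equation}
\end{lemma}

\begin{theorem}[Attainment]\label{thm:lower}
Let $p=1/2$ and $|\rho_n|\le\phi^*(P)$. There is a generator with $Z=X$, $R\le2P$ and $\E R=P$ such that $\phi(G,X)-\rho_n\to0$ in probability and $\KL(\nu\|\mu)=o(n)$.

If $P$ is spread and $|\rho_n|\le\phi^*(P)-\eta$ for a fixed $\eta>0$, the generator can be chosen with $\chi^2(\nu\|\mu)=O(1)$. Every test of vanishing level then has vanishing power.
\end{theorem}

The generator is $R_{ij}=P_{ij}(1+c\,s_{ij}x_ix_j)$, with $s$ nearly optimal in \eqref{eq:primal}. Both proofs are in the Appendix. The converse is our main result.

\begin{theorem}[Detection]\label{thm:upper}
Let $p\in(0,1)$ and $\eta,\delta>0$. For every non-memorizing generator there is an exponential test such that
\[
\limsup_n\Pr\bigl(|\phi(G,X)|>\phi^*(P)+\eta\ \text{ and the test accepts }G\bigr)\le\delta .
\]
One test, depending only on $P,p,\eta,\delta$, serves all generators with vanishing overlap.
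\end{theorem}

Combining the two theorems with Observation 2 solves Problem~\ref{prob}.

\begin{corollary}
For $p=1/2$, the sequence $\rho_n$ is representable over $P$ if and only if $|\rho_n|\le\phi^*(P)+o(1)$. For every $p$, a non-memorizing generator that has $|\phi|>\phi^*(P)+\eta$ with probability tending to one satisfies $d_{TV}(\nu,\mu)\to1$ and $\KL(\nu\|\mu)=\Omega(n)$.
\end{corollary}

\begin{remark}
The bound $o(n\log n)$ on the code length cannot be relaxed to $O(n\log n)$. For $G(n,d/n)$ with $d\ge1$, we have $\phi^*\to1/\sqrt d$ by Corollary~\ref{cor:deg} below. Dembo, Montanari and Sen \cite{dms} proved that the minimum bisection of this graph has size $n(d/4-\mathsf P_*\sqrt{d/4}+o_d(\sqrt d))$ with high probability, where $\mathsf P_*\approx0.763$. Draw $G$ conditioned on having at most $dn$ edges, and label it by a uniformly chosen minimum bisection. Flip $O_P(\sqrt n)$ random labels to make them i.i.d., and put $Z=(G,X)$ and $R=A$. Then $Z$ takes $e^{O(n\log n)}$ values and $\KL(\nu\|\mu)\to0$, yet $\phi=(2\mathsf P_*+o_d(1))/\sqrt d$.
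\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proof}

The tester knows nothing about $R$. We will show that a large correlation forces a reweighting of $R-P$ to amplify some bounded vector. The test guesses a small fraction of the signs of such a vector, propagates them along paths, and checks the result on held-out nodes. There are few enough guesses for a union bound under $\mu$.

\medskip\noindent\textbf{Notation.} For an edge-probability matrix $R$, put $r_i=\sum_jR_{ij}$ and $\Delta=R-P$. For each integer $D\ge1$, let
\[
\Omega=\{(i,j):\ i\ne j,\ d_i\le D,\ d_j\le D,\ P_{ij}\le\theta_n\}.
\]
Apply Lemma~\ref{lem:dual} to $\one_\Omega\circ P$ to obtain $v$ and $s$, and set $s=0$ off $\Omega$. Then \eqref{eq:cert} holds for $P$ itself, so $s$ is feasible in \eqref{eq:primal} by Observation 3. Put $\tau_{ij}=2v_iv_js_{ij}\in[0,1]$. On $\Omega$ either $s_{ij}=1$ or $\tau_{ij}=1$, so
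\begin{equation}\label{eq:tau}
1-\tau_{ij}+\tau_{ij}s_{ij}=s_{ij}\qquad\text{for }(i,j)\in\Omega .
\end{equation}
The objects $\Omega,v,s,\tau$ depend only on $P$ and $D$.

\begin{lemma}[Row test]\label{lem:row}
Fix $L\ge1$ and $\gamma\in(0,1]$, and put $c(L,\gamma)=2^{-23}\gamma^4L^{-8}$. For every partition $V=U\cup W$ and every $F\in[-1,1]^{U\times W}$, there is a test that reads only the pairs between $U$ and $W$ and has the following properties, uniformly in $U$ and $F$.
\begin{itemize}
\item[(a)] Under $\GG(P)$ it rejects with probability at most $e^{-c(L,\gamma)n}$ for large $n$.
\item[(b)] Under $\GG(R)$ with $\|R\|_F^2=o(n)$, it rejects with probability $1-o(1)$ if
\begin{equation}\label{eq:row}
\sum_{i\in U:\ d_i,r_i\le L}\Bigl(\sum_{j\in W}F_{ij}\Delta_{ij}\Bigr)^2\ge\gamma n .
\end{equation}
\end{itemize}
\end{lemma}

We use the following countable family of tests. The parameters $D,L,\ell$ are positive integers, and $\beta>0$, $\gamma\in(0,1]$ and $\varepsilon\in(0,1/2)$ are rational.

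\begin{itemize}
\item[(T1)] Reject if $|\tot A-\tot P|>\gamma n$.
\item[(T2)] Put each node in $U$ independently with probability $1/2$. Run the row test with parameters $(L,\gamma)$, where $F$ is one of $J$, $\tau$ and $(s_{ij}^2v_j/D)_{i,j}$.
\item[(T3)] Put each node in $U$ independently with probability $q=1/(2\ell+2)$. Accept if $G[W]$ has more than $C_0n$ edges. Otherwise consider every \emph{guess}, consisting of a set of at most $\varepsilon n$ edges of $G[W]$ and a vector $\zeta\in\{-1,0,1\}^n$ with at most $2\varepsilon n$ nonzero entries. Let $\tilde A$ be the adjacency matrix with the guessed edges deleted. Put $y_i=0$ for $i\in U$, and
\begin{equation}\label{eq:y}
y_i=\frac1\varepsilon\sum_{\substack{i_0=i,\ i_1,\dots,i_\ell\in W\\ \text{all distinct}}}\zeta_{i_\ell}\prod_{m=1}^{\ell}s_{i_{m-1}i_m}(\tilde A-P)_{i_{m-1}i_m}\qquad\text{for }i\in W.
\end{equation}
Run the row test with parameters $(2D,\gamma)$ and $F_{ij}=s_{ij}\sin(\beta y_j)$. Reject if it rejects for some guess. This test belongs to the family only if
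\begin{equation}\label{eq:budget}
3\varepsilon\log(eC_0/\varepsilon)<c(2D,\gamma).
\end{equation}
\end{itemize}

All these tests are exponential. For (T1) this is Bernstein's inequality, and for (T2) it is Lemma~\ref{lem:row}(a). For (T3), condition on $U$ and $G[W]$. There are at most $(eC_0/\varepsilon)^{\varepsilon n}(e/\varepsilon)^{2\varepsilon n}$ guesses, so \eqref{eq:budget} and a union bound suffice.

Consider a deterministic sequence of matrices $R$, defined for infinitely many $n$. We say that it \emph{passes} if, for each test in the family, the acceptance probability under $\GG(R)$ has a positive lower limit. Subsequences of a passing sequence also pass. The next two lemmas, like Lemma~\ref{lem:row}, are proved in the Appendix.

\begin{lemma}[Rows agree]\label{lem:local}
If $R$ passes, then $\tot R=\tot P+o(n)$. If also $\|R\|_F^2=o(n)$, then $\sum_i|\sum_jF_{ij}\Delta_{ij}|=o(n)$ for each $F$ in (T2). In particular $\sum_i|r_i-d_i|=o(n)$.
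\end{lemma}

\begin{lemma}[No amplification]\label{lem:spec}
Suppose that $R$ passes and $\|R\|_F^2=o(n)$. For every $D$ and every sequence of vectors $u$ with $\|u\|_\infty=O(1)$,
\[
|u^\top(s\circ\Delta)u|\le\|u\|^2+o(n).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Vanishing overlap.} Enumerate the family. For each $m$, the test that rejects when one of the first $m$ tests rejects is exponential. Suppose that none of these combined tests serves all generators. Then for every $m$ there are a generator and infinitely many $n$ for which the event
\[
\mathcal E_m=\{|\phi|>\phi^*(P)+\eta\text{ and the first $m$ tests accept}\}
\]
has probability greater than $\delta$. For each $D$, the quantities
\begin{equation}\label{eq:typ}
x^\top(\tau\circ P)x,\quad\sum_id_ix_i,\quad\sum_id_i(x_i^2-1),\quad\sum_{i,j}\tau_{ij}P_{ij}(x_i^2-1),\quad\sum_iv_i^2(x_i^2-1)
\end{equation}
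have mean zero and variance $o(n^2)$. Among those $n$, choose $n_m>n_{m-1}$ so large that the following holds outside an event of probability $\delta/2$: the quantities \eqref{eq:typ} for $D\le m$, and $\|R(Z)\|_F^2$, are all at most $n/m$ in absolute value. Some value of $Z$ outside this event gives $\mathcal E_m$ conditional probability at least $\delta/2$.

These values define a deterministic sequence $(R,x)$. It passes, it has $\|R\|_F^2=o(n)$, and it makes \eqref{eq:typ} $o(n)$ for every $D$. Along it, $|\phi|>\phi^*(P)+\eta$ with probability at least $\delta/2$.

By Lemma~\ref{lem:local}, $\sum r_ix_i=o(n)$ and $\sum r_ix_i^2=\tot P+o(n)$. Observation 1 then gives $\phi=x^\top Rx/\tot P+o_P(1)$. Fix $D$ and let $u_i=v_ix_i$. Then
\[
x^\top Rx=x^\top\bigl((J-\tau)\circ R\bigr)x+x^\top(\tau\circ P)x+2u^\top(s\circ\Delta)u .
\]
Since $2|x_ix_j|\le x_i^2+x_j^2$, the first term is at most $\sum_{i,j}x_i^2(1-\tau_{ij})R_{ij}$ in absolute value. This is $\sum_{i,j}(1-\tau_{ij})P_{ij}+o(n)$ by Lemma~\ref{lem:local} and \eqref{eq:typ}. The second term is $o(n)$. By Lemma~\ref{lem:spec}, \eqref{eq:typ} and \eqref{eq:cert}, the third has absolute value at most
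\[
2\|v\|^2+o(n)\le\sum_{i,j}P_{ij}\tau_{ij}s_{ij}+2n/D^2+o(n).
\]
Adding these bounds and using \eqref{eq:tau},
\[
|x^\top Rx|\le\tot{P\circ s}+\sum_{(i,j)\notin\Omega}P_{ij}+\frac{2n}{D^2}+o(n)\le\Lambda(P)+2\sum_id_i\one\{d_i>D\}+\frac{2n}{D^2}+o(n).
\]
Letting $D\to\infty$ gives $|\phi|\le\phi^*(P)+o_P(1)$, a contradiction.

\emph{Short code.} Fix the generator, and add the following tests to the family, for rational $\theta,\gamma>0$.
\begin{itemize}
\item[(T4)] Reject if, for some value $z$ with $\tot{R(z)}\le2C_0n$, at least $\gamma n$ edges $ij$ of $G$ have $R_{ij}(z)>\theta$.
\end{itemize}
We check that (T4) is exponential. Since $P$ is spread, we can choose $L$ so that the pairs with $P_{ij}>L/n$ carry at most $\gamma n/4$ edges in expectation under $\mu$. They carry at least $\gamma n/2$ with probability $e^{-\Omega(n)}$. For each $z$ in (T4), at most $C_0n/\theta$ pairs have $R_{ij}(z)>\theta$. Those among them with $P_{ij}\le L/n$ carry at least $\gamma n/2$ edges with probability at most
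\[
\bigl(2eC_0L/(\theta\gamma n)\bigr)^{\gamma n/2}=e^{-\Omega(n\log n)}.
\]
A union bound over $z$ completes the check.

Now select a passing sequence $(R,x)$ as before, omitting the requirement on $\|R\|_F$. The first part of Lemma~\ref{lem:local} gives $\tot R\le2C_0n$ for large $n$. Passing (T4) then forces $\sum R_{ij}\one\{R_{ij}>\theta\}=o(n)$ for every $\theta$, by Chebyshev's inequality. Thus $\|R\|_F^2\le2C_0\theta n+o(n)$ for every $\theta$. So $\|R\|_F^2=o(n)$, and the argument above applies.
\end{proof}

\section{Evaluation of Models}\label{sec:eval}

For feasible $s$ and positive $v$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\tot{P\circ s}^2\le\Bigl(\sum_{i,j}P_{ij}s_{ij}^2v_iv_j\Bigr)\Bigl(\sum_{i,j}\frac{P_{ij}}{v_iv_j}\Bigr)\le\|v\|^2\sum_{i,j}\frac{P_{ij}}{v_iv_j}.
\end{equation}

\subsection{Erd\H{o}s--R\'enyi and Block Models}

\begin{corollary}\label{cor:deg}
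Discarding nodes with $d_i=0$,
\[
\sum_{i,j}P_{ij}\min\{1,(d_id_j)^{-1/4}\}\le\Lambda(P)\le\sum_i\sqrt{d_i}.
\]
If $d_i\to d$ uniformly in $i$, then $\phi^*(P)\to\min\{1,1/\sqrt d\}$.
\end{corollary}

\begin{proof}
The choice $s_{ij}=\min\{1,(d_id_j)^{-1/4}\}$ is feasible, by Observation 3 with $v_i=\sqrt{d_i}$. For the upper bound, put $v_i=d_i^{1/4}$ in \eqref{eq:cs} and use $2(d_id_j)^{-1/4}\le d_i^{-1/2}+d_j^{-1/2}$. The limit follows because also $\phi^*\le1$.
\end{proof}

When the expected degrees are equal, adding blocks or geometry to $P$ therefore leaves the representable range unchanged.

\subsection{Scale-Free Models}

Let $w_1,\dots,w_n\ge w_0>0$ be deterministic weights. Assume that their empirical law and their mean converge to those of a random variable $w$ with $\E w<\infty$. The Chung--Lu model has $P_{ij}=\min\{1,w_iw_j/\sum_kw_k\}$ for $i\ne j$.

\begin{corollary}\label{cor:cl}
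If $\E w\le w_0^{4/3}\,\E w^{2/3}$, then
\[
\phi^*(P)\to\bigl(\E w^{2/3}/\E w\bigr)^{3/2}.
\]
In particular, suppose $w$ has density proportional to $t^{-a}$ on $[w_0,\infty)$, with $a>2$ and $w_0\ge(a-5/3)/(a-2)$. Then the limit is $w_0^{-1/2}\bigl((a-2)/(a-5/3)\bigr)^{3/2}$.
\end{corollary}

\begin{proof}
Write $S_b=\sum_iw_i^b$. The weights are uniformly integrable. Hence $P$ is spread, satisfies Assumptions 1 and 2, and has $\sum_{i,j}|P_{ij}-w_iw_j/S_1|=o(n)$. Taking $v_i=w_i^{1/3}$ in \eqref{eq:cs} gives $\Lambda^2\le S_{2/3}^3/S_1$.

Conversely, let $s_{ij}=\min\{1,(S_1/S_{2/3})^{1/2}(w_iw_j)^{-1/3}\}$. Then $P_{ij}s_{ij}^2\le(w_iw_j)^{1/3}/S_{2/3}$, and the matrix on the right has norm one. By hypothesis, the minimum with $1$ changes $s$ by a uniform factor $1-o(1)$. So $\tot{P\circ s}=(S_{2/3}^3/S_1)^{1/2}-o(n)$. Divide by $\tot P=S_1-o(n)$. For the power law, use $\E w^b=w_0^b(a-1)/(a-1-b)$.
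\end{proof}

The optimal bias decays as $(w_iw_j)^{-1/3}$, so it is weakest at the hubs. Table~\ref{tab} compares it with a uniform bias. At $a=2.5$ the model keeps four fifths of the Erd\H{o}s--R\'enyi range, while the uniform threshold is zero.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $a=2.5$ & $a=3$ & $a=4$ & equal degrees\\\hline
Optimal bias, $\phi^*$ & 0.180 & 0.205 & 0.217 & 0.224\\
Uniform bias, $(\E w/\E w^2)^{1/2}$ & 0 & 0 & 0.194 & 0.224\\\hline
\end{tabular}
\caption{Limiting thresholds at mean degree 20, computed from the formulas above.}\label{tab}
\end{table}

\section{Related Work}

The use of $\phi$ as a representation criterion, and the question of its maximum over a given $P$, come from \cite{rtk}. Cinelli et al.\ \cite{cinelli} bound the same coefficient for a given graph or degree sequence. Chanpuriya et al.\ \cite{cmst} show that low overlap limits the number of triangles an edge-independent model can produce.

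The threshold for two symmetric blocks was predicted in \cite{dkmz} and proved in \cite{mns1,massoulie,mns2}. It was extended to degree-corrected models in \cite{glm1,glm2}, and testing in general block models is studied in \cite{mss}. Operator-norm conditions like the one in \eqref{eq:primal} appear for a given signal profile in \cite{gkkz,sm}. The second moment argument for Theorem~\ref{thm:lower} follows \cite{mns1}.

The closest results to Theorem~\ref{thm:upper} are those of Stephan and Massouli\'e \cite{sm} and of Banks, Mohanty and Raghavendra \cite{bmr}. The first locates the non-backtracking spectrum of weighted inhomogeneous graphs, assuming rank $n^{o(1)}$, delocalized eigenvectors and edge probabilities at most $n^{-1+o(1)}$. The second distinguishes block models from Erd\H{o}s--R\'enyi graphs even after a small fraction of the edges is altered. Lemma~\ref{lem:spec} asks nothing of the alternative except vanishing overlap, and its null model need not have low rank either. Tests against unstructured edge-independent alternatives are studied in \cite{db,ggcl}, which determine separation rates rather than sharp constants.

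The test (T3) combines known devices. Sums over self-avoiding paths appear in \cite{massoulie,mns2,hs}, and validation on held-out data in \cite{hs}. A vanishing fraction of revealed labels is used in \cite{kms}, and the labels of a small sample are enumerated in \cite{akk}. We are not aware of earlier work that optimizes the correlation over all generators, or of the formula in Corollary~\ref{cor:cl}.

\section{Discussion and Conclusion}

The number $\phi^*(P)$ can be computed from the structural model before any attributed graph is sampled. If the target correlation is larger, then an edge-independent generator with i.i.d.\ attributes must, for large $n$, either miss the target, lose its fit to $P$, or memorize a positive fraction of the edges.

The results have three limits. The tests take exponential time and the analysis is asymptotic. For $p\ne1/2$ we prove only the upper bound, and we do not expect it to be attained for very unbalanced attributes. Finally, $P$ is fixed, known and of bounded mean degree. Models with hidden block labels or growing degrees need a separate treatment.

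\section{Appendix}

\subsection{Proofs of Lemma \ref{lem:dual} and Theorem \ref{thm:lower}}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
For $t>0$ we have $h(t)=\max_{0\le\sigma\le1}(\sigma-t\sigma^2)$. The maximizer is $\sigma(t)=\min\{1,1/(2t)\}$, and it satisfies $h'(t)=-\sigma(t)^2$ and $t\sigma(t)^2\le1/2$. Write $K=P\circ s\circ s$. If $s$ is feasible and $v>0$, then
\[
\tot{P\circ s}\le\sum_{i,j}P_{ij}h(v_iv_j)+v^\top Kv\le\Psi(v).
\]

Since $\Psi(v)\ge\|v\|^2$, the function $\Psi$ has a minimizer $v$ on $[1/D,\infty)^n$. Take $s_{ij}=\sigma(v_iv_j)$, so that $\nabla\Psi=2(v-Kv)$. Minimality gives $(Kv)_i\le v_i$, with equality when $v_i>1/D$. In that case $v_i^2=\sum_jP_{ij}s_{ij}^2v_iv_j\le D/2$, so $v_i\le D$ for all $i$. Moreover,
\[
\|v\|^2-v^\top Kv=\sum_iv_i\bigl(v_i-(Kv)_i\bigr)\le n/D^2 .
\]
This proves \eqref{eq:cert}. By Observation 3, $s$ is feasible, and so
\[
\Psi(v)=\tot{P\circ s}+\|v\|^2-v^\top Kv\le\Lambda(P)+n/D^2 .
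\]
Let $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Here $x$ is uniform on $\{\pm1\}^n$. Let $\theta\le1/2$ and $|c|\le1-\theta$ be chosen below. Take an optimal $s$ in \eqref{eq:primal} and set it to zero where $P_{ij}>\theta$. It remains feasible. Put $\phi'=\tot{P\circ s}/\tot P$ and
\[
R_{ij}=P_{ij}(1+c\,s_{ij}x_ix_j).
\]
This is an edge-probability matrix with $R\le2P$ and $\E R=P$. In particular its overlap vanishes. Chebyshev's inequality gives
\[
\tot R=\tot P+o_P(n),\qquad\sum_{i,j}R_{ij}x_i=o_P(n),\qquad x^\top Rx=c\tot{P\circ s}+o_P(n).
\]
By Observation 1, $\phi=c\phi'+o_P(1)$.

Let $Q_{ij}=c^2s_{ij}^2P_{ij}/(1-P_{ij})$, with $Q_{ij}=0$ when $s_{ij}=0$. Then $0\le Q\le P$ entrywise and $\|Q\|\le c^2/(1-\theta)\le|c|$. Square the likelihood ratio using two independent copies $x,x'$. The vector $\sigma=x\circ x'$ is uniform on $\{\pm1\}^n$, and
\[
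1+\chi^2(\nu\|\mu)=\E\prod_{i<j}(1+Q_{ij}\sigma_i\sigma_j)\le\E\exp\Bigl(\sum_{i<j}Q_{ij}g_ig_j\Bigr)=\det(I-Q)^{-1/2},
\]
where $g$ is a standard Gaussian vector. The inequality holds term by term after expansion, because $Q\ge0$ and $0\le\E\sigma_i^k\le\E g_i^k$ for all $k$. Since $\operatorname{tr}Q=0$,
\begin{equation}\label{eq:chi}
\KL(\nu\|\mu)\le\log(1+\chi^2)\le\sum_{k\ge2}\frac{\operatorname{tr}Q^k}{2k}\le\frac{\|Q\|_F^2}{4(1-|c|)}.
\end{equation}

For the first claim, take $\theta=\theta_n$ and $c=(1-\theta_n)\rho_n/\phi^*$. Then $\phi'=\phi^*-o(1)$, so $c\phi'=\rho_n+o(1)$. The right side of \eqref{eq:chi} is at most $\theta_nn/4$.

For the second claim, take $\theta=L/n$, with $L$ so large that $\phi'\ge\phi^*-\eta/2$ for large $n$. Put $c=\rho_n/\phi'$. Then $|c|\le1-\eta/2$ and $\|Q\|_F^2\le\theta\tot P\le LC_0$, so $\chi^2$ is bounded. Finally, $\nu(\mathcal E)^2\le(1+\chi^2)\mu(\mathcal E)$ for every event $\mathcal E$, and likewise for randomized tests.
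\end{proof}

\subsection{Proofs of Lemmas \ref{lem:row} and \ref{lem:local}}

\begin{proof}[Proof of Lemma \ref{lem:row}]
Color each edge between $U$ and $W$ red or blue by a fair coin. For $i\in U$, put $Y_i=\sum_{j\in W}F_{ij}(A^{\rm red}_{ij}-P_{ij}/2)$, and define $Y_i'$ likewise from the blue edges. Let $\alpha^2=\gamma/(32L^4)$. The test rejects when
\[
T:=\sum_{i\in U:\ d_i\le L}\sin(\alpha Y_i)\sin(\alpha Y_i')\ \ge\ \alpha^2\gamma n/16 .
\]
Under $\GG(R)$, the terms of $T$ are independent and lie in $[-1,1]$.

To compute $\E T$, replace each Bernoulli$(R_{ij})$ edge by a Poisson$(R_{ij})$ number of independently colored edges. This changes the law of row $i$ by at most $\sum_jR_{ij}^2$ in total variation. It therefore changes $\E T$ by at most $2\|R\|_F^2=o(n)$. After the replacement, $Y_i$ and $Y_i'$ are i.i.d. Hence $\E T=\sum_i\psi_i^2+o(n)$, where $\psi_i$ is the mean of $\sin(\alpha Y_i)$ in the Poisson model. In particular, rows with $r_i>L$ contribute nonnegatively to this sum.

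Now let $d_i,r_i\le L$, and put $b_i=\sum_{j\in W}F_{ij}\Delta_{ij}$. In the Poisson model, $\E Y_i=b_i/2$ and $\E Y_i^2\le L^2+L/2\le2L^2$. From $|\sin t-t|\le t^2/2$ we get $|\psi_i-\alpha b_i/2|\le\alpha^2L^2$. Since $\alpha^4L^4=\alpha^2\gamma/32$, it follows that
\[
\psi_i^2\ge\alpha^2b_i^2/8-\alpha^2\gamma/32,\qquad\text{and}\qquad\psi_i^2\le\alpha^2\gamma/32\ \text{ if }b_i=0 .
\]
So $\E T\le\alpha^2\gamma n/32+o(n)$ when $R=P$, while $\E T\ge3\alpha^2\gamma n/32-o(n)$ under \eqref{eq:row}. For large $n$, an error of either kind requires a deviation of at least $\alpha^2\gamma n/64$. By Hoeffding's inequality, its probability is at most $\exp(-(\alpha^2\gamma/64)^2n/2)=e^{-c(L,\gamma)n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
We have $\operatorname{Var}\tot A\le2\tot R\le2C_0n+2|\tot\Delta|$. If $|\tot\Delta|\ge2\gamma n$ along a subsequence, then (T1) rejects there with probability tending to one, by Chebyshev's inequality. Hence $\tot\Delta=o(n)$.

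Now assume $\|R\|_F^2=o(n)$. Fix $F$ and $L$, and put $b_i=\sum_{j\in V}F_{ij}\Delta_{ij}$. For the random partition in (T2), the sum $\sum_{j\in W}F_{ij}\Delta_{ij}$ has mean $b_i/2$. Its variances, added over $i$, are at most $\|\Delta\|_F^2=o(n)$. The left side of \eqref{eq:row} therefore equals
\[
\frac18\sum_{i:\ d_i,r_i\le L}b_i^2+o_P(n).
\]
Since $R$ passes, Lemma~\ref{lem:row}(b) shows that this sum is $o(n)$. Only $O(n/L)$ nodes have $\max(d_i,r_i)>L$, and $L$ is arbitrary. Thus, for each $\eta>0$, only $o(n)$ nodes have $|b_i|>\eta$.

For $F=J$ we have $b_i=r_i-d_i$, so Assumption 1 gives $\sum(d_i-r_i)_+=o(n)$. Together with $\tot\Delta=o(n)$, this gives $\sum|r_i-d_i|=o(n)$. Consequently $d_i+r_i$ sums to $o(n)$ over any $o(n)$ nodes. For general $F$ we have $|b_i|\le d_i+r_i$, so $\sum|b_i|\le\eta n+o(n)$ for every $\eta>0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:spec}}

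Fix $D$. It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

\medskip\noindent\textbf{Step 1: trimming.} Let $\eta_n\to0$. Call a node $i$ \emph{bad} if $d_i\le D$ and either $r_i>2D$ or $\sum_jR_{ij}s_{ij}^2v_j>(1+\eta_n)v_i$. Call a pair \emph{bad} if it contains a bad node or has $R_{ij}>\eta_n$. Let $\tilde R$ be $R$ with the bad pairs set to zero.

Choose $\eta_n$ to decay slowly enough. Then Lemma~\ref{lem:local}, \eqref{eq:cert} and $v_i\ge1/D$ show that there are $o(n)$ bad nodes, and
\[
\tot{R-\tilde R}\le2\sum_{i\text{ bad}}r_i+\|R\|_F^2/\eta_n=o(n).
\]
Define
\[
B=s\circ(\tilde R-P),\qquad\tilde K=s\circ s\circ\tilde R,\qquad H=\one_\Omega\circ(\tilde R+P).
\]
Both $|B_{ij}|$ and $\tilde K_{ij}$ are at most $H_{ij}$. The entries of $H$ are uniformly $o(1)$, and its row sums are at most $3D$. Also $\tilde Kv\le(1+\eta_n)v$ and $v\in[1/D,D]^n$. So, for fixed $m$,
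\begin{equation}\label{eq:K}
\text{every row and column sum of }\tilde K^m\text{ is at most }D^2+o(1).
\end{equation}
Since $\tot{R-\tilde R}=o(n)$, it is enough to prove the lemma with $B$ in place of $s\circ\Delta$. By scaling, we may assume $\|u\|_\infty\le1$.

\medskip\noindent\textbf{Step 2: the growth rate.} Pass to a subsequence along which the limit
\[
N_k=\lim_n\ \max_{u\in\{\pm1\}^n}\|B^ku\|/\sqrt n\ \le(3D)^k
\]
exists for every $k$. By convexity, the maximum over $[-1,1]^n$ is the same. For a sign vector $u$, the number $\|B^ku\|^2/n$ is the $2k$-th moment of a probability measure on the spectrum of $B$. Hence $N_k^{1/k}$ is nondecreasing. Let $\lambda\le3D$ be its limit.

Suppose $\lambda\le1$. H\"older's inequality gives $|u^\top Bu|\le\|u\|^{2-1/k}\|B^ku\|^{1/k}$. For $\|u\|_\infty\le1$ and every $k$, it follows that
\[
\frac{|u^\top Bu|}n\le\Bigl(\frac{\|u\|^2}n\Bigr)^{1-1/(2k)}+o(1)\le\frac{\|u\|^2}n+\frac1{2k}+o(1).
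\]
This proves the lemma in that case. We now assume $\lambda>1$ and find a test of type (T3) that rejects with probability tending to one.

\medskip\noindent\textbf{Step 3: parameters.} For $\ell=2k-1$ and $q=1/(2\ell+2)$, put
\[
\beta_0=\frac{N_k^2}{6D^3(\ell+1)\lambda^{2\ell}},\qquad\kappa=\frac{\beta_0N_k^2}{16},\qquad\gamma_0=\min\{1,q^2\kappa^2\}.
\]
Choose rationals $\varepsilon\in[\lambda^{-2\ell},2\lambda^{-2\ell}]$, $\beta\in[\beta_0/2,\beta_0]$ and $\gamma\in[\gamma_0/2,\gamma_0]$. As $k\to\infty$ we have $N_k^4=\lambda^{2\ell}e^{o(\ell)}$. So $\kappa$, $\gamma$ and $c(2D,\gamma)$ are all $e^{o(\ell)}$, whereas $\varepsilon$ is exponentially small in $\ell$. Fix $k$ so large that $\varepsilon<1/2$ and \eqref{eq:budget} holds. From here on, implied constants may depend on these parameters.

Let $u$ now be a sign vector maximizing $\|B^ku\|$, so that
\begin{equation}\label{eq:signal}
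(Bu)^\top B^\ell u=(N_k^2+o(1))n .
\end{equation}
Consider the following guess. Delete the edges of $G[W]$ on bad pairs. Put $\zeta_j=u_j\xi_j$, where the $\xi_j$ are Bernoulli$(\varepsilon)$ and independent of each other and of everything else. With probability tending to one, $G[W]$ has at most $C_0n$ edges and this guess is among those that (T3) considers. Define $y$ by \eqref{eq:y}, and put
\[
f_i=\sin(\beta y_i),\qquad S=(Bu)^\top f .
\]

\medskip\noindent\textbf{Step 4: moments of the path sums.} Let $\tilde A$ be the adjacency matrix of $G$ without its edges on bad pairs, and put $M=s\circ(\tilde A-P)$. The entries of $M$ on distinct unordered pairs are independent, and
\[
\E M_{ij}=B_{ij},\qquad\E M_{ij}^2\le\E|M_{ij}|\le H_{ij},\qquad|\E M_{ij}^2-\tilde K_{ij}|\le2\theta_nH_{ij}.
\]

We use a counting bound. Take a fixed multigraph in which every component has a vertex pinned to a given node. Sum the product of the entries of $H$ over its edges, over all placements of the other vertices. This sum is $O(1)$, uniformly in the pinned nodes, and it is $o(1)$ if the multigraph has a cycle. To see this, choose a spanning forest rooted at the pinned vertices, bound each remaining edge by $\max H_{ij}$, and sum from the leaves inward. Identifying two vertices of a tree creates a cycle, so non-injective placements of a tree also contribute $o(1)$.

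It follows that, uniformly in $i$,
\begin{equation}\label{eq:mean}
\E y_i=(1-q)^{\ell+1}(B^\ell u)_i+o(1),\qquad\text{where }(1-q)^{\ell+1}\ge1/2 .
\end{equation}
Next, $\E y_i^2$ is a sum over pairs of paths from $i$. Pairs whose union has a cycle contribute $o(1)$. In every other pair, the paths share their first $m$ edges, for some $0\le m\le\ell$, and are vertex-disjoint afterwards. Up to $o(1)$, the pairs with a given $m<\ell$ contribute
\[
(1-q)^{2\ell-m+1}\sum_j(\tilde K^m)_{ij}\,(B^{\ell-m}u)_j^2,
\]
and those with $m=\ell$ contribute $(1-q)^{\ell+1}\varepsilon^{-1}\sum_j(\tilde K^\ell)_{ij}$. Sum over $i$, and use \eqref{eq:K} and $N_m\le\lambda^m$. This gives
\begin{equation}\label{eq:second}
\frac1n\E\|y\|^2\le D^2\Bigl(\sum_{m=1}^{\ell}N_m^2+\frac1\varepsilon\Bigr)+o(1)\le D^2(\ell+1)\lambda^{2\ell}+o(1).
\end{equation}
We have $|(Bu)_i|\le3D$ and $|\sin t-t|\le t^2/2$. So \eqref{eq:signal}, \eqref{eq:mean} and \eqref{eq:second} yield
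\[
\frac{\E S}n\ge\frac{\beta N_k^2}2-\frac32D^3\beta^2(\ell+1)\lambda^{2\ell}-o(1)\ge\frac{\beta N_k^2}4-o(1)\ge2\kappa-o(1).
\]

\medskip\noindent\textbf{Step 5: concentration.} The variable $S$ is a function of the independent variables $\tilde A_e$ and $(\one\{j\in W\},\xi_j)$. Below, $\pi$ ranges over paths of length $\ell$ in $V$, and $C$ is a constant.

Resampling the variables of node $j$ changes $S$ by at most $C\sum_{\pi\ni j}\prod_{e\in\pi}|M_e|$. Resampling $\tilde A_e$ changes it with probability at most $2\tilde R_e$. In that case $S$ changes by at most $C\sum_{\pi\ni e}\prod_{e'\in\pi\setminus\{e\}}|M_{e'}|$, which is independent of $\tilde A_e$ and its new value. Both bounds have second moment $O(1)$, by the counting bound with $j$ or the two ends of $e$ pinned. The Efron--Stein inequality gives $\operatorname{Var}S=O(n+\tot{\tilde R})=O(n)$. Therefore $S\ge2\kappa n-o_P(n)$.

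\medskip\noindent\textbf{Step 6: the held-out rows.} Let $u_U$ be $u$ with the entries outside $U$ set to zero. Then $\E\|Bu_U-qBu\|^2\le\|B\|_F^2=o(n)$. Since $\|f\|\le\sqrt n$,
\[
\sum_{i\in U}u_i(Bf)_i=(Bu_U)^\top f=qS+o_P(n)\ge2q\kappa n-o_P(n).
\]
Put $b_i=\sum_{j\in W}s_{ij}f_j\Delta_{ij}$. As $f$ vanishes on $U$, we have $\sum_i|b_i-(Bf)_i|\le\tot{R-\tilde R}=o(n)$. The entry $(Bf)_i$ is zero if $d_i>D$, and is always at most $3D$ in absolute value. Only $o(n)$ nodes have $d_i\le D$ and $r_i>2D$. So, with probability tending to one,
\[
\sum_{i\in U:\ d_i,r_i\le2D}|b_i|\ge q\kappa n,\qquad\text{and hence}\qquad\sum_{i\in U:\ d_i,r_i\le2D}b_i^2\ge q^2\kappa^2n\ge\gamma n .
\]
This is \eqref{eq:row} for $F_{ij}=s_{ij}f_j$ and $L=2D$.

The matrix $F$ is determined by $U$, $G[W]$ and $\xi$. Conditionally on these, the pairs between $U$ and $W$ are still independent with probabilities $R_{ij}$. By Lemma~\ref{lem:row}(b), the test (T3) rejects with probability tending to one. This contradicts the assumption that $R$ passes. Hence $\lambda\le1$, and Step 2 completes the proof. \qed

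\end{document}
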